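# A Short Derivation of the Exact Distribution of Edge-Preserving MAP Estimators for Linear Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fessler, Erdoğan, and Wu found the exact density of maximum *a posteriori* (MAP) estimators for linear Gaussian measurements. We give a short, self-contained proof under their assumptions: the system matrix has full column rank, the posterior is unimodal, and the energy function is continuously differentiable, with continuous second derivatives outside a closed set that the estimate avoids for almost all data. The proof computes the probability of a small ball and then averages. It uses no nonlinear change-of-variables theorem, and singular Hessians need no separate treatment. A slicing argument of a few lines verifies the assumptions on the energy for the Huber and generalized Gaussian priors, and for all convex differentiable potential functions that are twice continuously differentiable outside a closed countable set. No Lipschitz condition is needed for these priors.**

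***Index Terms*—Bayesian methods, change of variables, edge-preserving regularization, image reconstruction.**

## I. Introduction

EDGE-PRESERVING image estimates are usually defined as minimizers of nonquadratic objective functions, and rarely have a closed form. Fessler, Erdoğan, and Wu [1] showed that, for linear Gaussian measurements and under regularity conditions, their probability density function (pdf) does have one. This paper gives a simpler proof of that result.

The argument in [1] writes a Gaussian vector as an explicit function $h$ of the estimate. It then has two technical parts. The first is a quoted change-of-variables theorem for one-to-one maps whose Jacobian may vanish. The standard proofs of such theorems use the inverse function theorem and Sard's theorem [2], or Brouwer's theorem and differentiation of measures [3, Ch. 7], or a decomposition into nearly linear pieces and a covering theorem [4]. The second part, needed for practical priors, shows that $h$ maps certain hyperplanes to null sets. It takes a covering lemma, Lipschitz conditions, and two appendices, one of which decomposes space according to all subsets of the hyperplanes.

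We keep the reduction to $h$ and replace both technical parts, using the fact that the estimate is a *minimizer*. Existence of a minimizer on a ball gives the Jacobian factor (Lemma 1). Uniqueness of the minimizer disposes of the hyperplanes (Lemma 2). Beyond calculus and basic Lebesgue integration, we use only the fact that a *linear* map multiplies volumes by its absolute determinant.

Several ingredients have precedents. Obtaining a Jacobian from the images of small balls is classical [3, Th. 7.24], and McCann [5] does so for gradients of convex functions. Trapping a minimizer in a ball by comparison with a quadratic is a familiar device in asymptotic statistics, e.g., [6]. Smoothing by a small independent noise is also standard. Nikolova [7] showed that smooth regularizers almost never yield exactly constant regions, a conclusion of the same kind as Lemma 2. Our contribution is the short route to the results of [1]. Later work on exact distributions also inverts the optimality conditions, and then appeals to the change-of-variables formula [8], [9] or to a locally Lipschitz gradient [10, Prop. 2.4].

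## II. Problem

Fix a true image $\tilde x\in\mathbb R^n$. All probabilities below are conditional on $X=\tilde x$. The measurement $Y\in\mathbb R^m$ has the distribution

$$Y\sim N(\boldsymbol A\tilde x,\boldsymbol\Pi) \tag{1}$$

with $\boldsymbol\Pi$ symmetric positive definite. For a prior proportional to $e^{-R(x)}$, the MAP estimate given $Y=y$ is

$$\hat X=\arg\min_x\Phi(x),\qquad \Phi(x)=\tfrac12(y-\boldsymbol Ax)'\boldsymbol\Pi^{-1}(y-\boldsymbol Ax)+R(x). \tag{2}$$

We write "$'$" for transpose, $\nabla'$ for the column gradient, $|\cdot|$ for the absolute determinant of a matrix, and $\operatorname{vol}$ for Lebesgue measure. Define

$$\boldsymbol F\triangleq\boldsymbol A'\boldsymbol\Pi^{-1}\boldsymbol A,\qquad Z\triangleq\boldsymbol A'\boldsymbol\Pi^{-1}Y,\qquad h(x)\triangleq\boldsymbol Fx+\nabla'R(x). \tag{3}$$

We seek the pdf $f(\hat x|\tilde x)$ of $\hat X$ under the five assumptions of [1].

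- A1) The rank of $\boldsymbol A$ is $n$.
- A2) For every $y$, the function $\Phi$ has exactly one stationary point, and that point is a global minimizer.
- A3) $R$ is of class $C^1$ on $\mathbb R^n$.
- A4) $R$ is of class $C^2$ on an open set $\mathcal V$.
- A5) $\operatorname{vol}h(\mathcal V^c)=0$.

These assumptions allow $R$ to be nonconvex. They also allow the Hessian $\nabla^2\Phi=\nabla h=\boldsymbol F+\nabla^2R$ to be singular.

## III. Solution

### A. The Basic Idea

We begin with the reduction in [1]. Up to an additive constant, $\Phi$ equals

$$\Phi_z(x)\triangleq\tfrac12x'\boldsymbol Fx+R(x)-z'x \tag{4}$$

with $z=\boldsymbol A'\boldsymbol\Pi^{-1}y$. The column gradient of $\Phi_z$ is $h(x)-z$. By A1, every $z\in\mathbb R^n$ arises from some $y$. Thus, by A2 and A3, each $\Phi_z$ has exactly one minimizer, and

$$x\text{ minimizes }\Phi_z\iff h(x)=z. \tag{5}$$

So $h$ is a continuous bijection of $\mathbb R^n$, and $Z=h(\hat X)$. It maps closed sets to countable unions of compact sets, so $h^{-1}$ is Borel measurable. For every Borel set $\mathcal E$,

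$$P[\hat X\in\mathcal E]=\int_{h(\mathcal E)}f_Z(z)\,dz \tag{6}$$

where $f_Z$ is the pdf of $Z\sim N(\boldsymbol F\tilde x,\boldsymbol F)$. This pdf is bounded, continuous, and positive.

Now let $\mathcal B$ be the closed unit ball, and let $U$ be uniform on $\mathcal B$ and independent of $\hat X$. Whatever the distribution of $\hat X$, Fubini's theorem shows that the perturbed estimate $\hat X+\varepsilon U$, for $\varepsilon>0$, has the pdf

$$p_\varepsilon(x)\triangleq\frac{P[\hat X\in x+\varepsilon\mathcal B]}{\varepsilon^n\operatorname{vol}\mathcal B}. \tag{7}$$

It remains to let $\varepsilon\to0$.

### B. Small Balls

*Lemma 1:* Under A1–A4, for each $x\in\mathcal V$,

$$\lim_{\varepsilon\to0}p_\varepsilon(x)=p(x)\triangleq|\nabla^2\Phi(x)|\,f_Z(h(x)). \tag{8}$$

*Proof:* Let $\boldsymbol H=\nabla h(x)=\nabla^2\Phi(x)$. This symmetric matrix is positive semidefinite, because $x$ minimizes $\Phi_{h(x)}$. By the definition of the derivative,

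$$h_\varepsilon(u)\triangleq\frac{h(x+\varepsilon u)-h(x)}{\varepsilon}\to\boldsymbol Hu\quad\text{uniformly for }u\in\mathcal B. \tag{9}$$

The affine substitution $z=h(x)+\varepsilon w$ in (6) gives

$$p_\varepsilon(x)=\frac1{\operatorname{vol}\mathcal B}\int_{h_\varepsilon(\mathcal B)}f_Z(h(x)+\varepsilon w)\,dw. \tag{10}$$

Let $\mathcal S$ be the unit sphere, and fix any $w$ outside the null set $\boldsymbol H\mathcal S$. We claim that, for all sufficiently small $\varepsilon$,

$$w\in h_\varepsilon(\mathcal B)\iff w\in\boldsymbol H\mathcal B. \tag{11}$$

If $w\notin\boldsymbol H\mathcal B$, this follows from (9), since $\boldsymbol H\mathcal B$ is closed.

Otherwise $w=\boldsymbol Hv$ for some $v\in\mathcal B$. The convex quadratic $Q(u)=\frac12u'\boldsymbol Hu-w'u$ is minimized exactly where $\boldsymbol Hu=w$. That equation holds at $v$ and nowhere on $\mathcal S$, so $Q(v)<\min_{\mathcal S}Q$. The rescaled objective function

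$$Q_\varepsilon(u)\triangleq\frac{\Phi_z(x+\varepsilon u)-\Phi_z(x)}{\varepsilon^2},\qquad z=h(x)+\varepsilon w$$

vanishes at $u=0$ and has gradient $h_\varepsilon(u)-w$. By (9), it converges to $Q$ uniformly on $\mathcal B$. Hence $Q_\varepsilon(v)<\min_{\mathcal S}Q_\varepsilon$ for small $\varepsilon$, and the minimum of $Q_\varepsilon$ over $\mathcal B$ is attained at an interior point $u$. The gradient vanishes there, so $h_\varepsilon(u)=w$. This proves (11).

By (9), the sets $h_\varepsilon(\mathcal B)$ lie in one bounded set for small $\varepsilon$. Dominated convergence in (10) therefore gives

$$p_\varepsilon(x)\to\frac{\operatorname{vol}(\boldsymbol H\mathcal B)}{\operatorname{vol}\mathcal B}\,f_Z(h(x))=|\boldsymbol H|\,f_Z(h(x)).\qquad\square$$

### C. General Case for the pdf

The following is the main theorem of [1], where it is Theorem 2.¹

*Theorem 1:* If A1–A5 hold, then the estimator (2) has the conditional pdf

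$$\boxed{f(\hat x|\tilde x)=\frac{|\nabla^2\Phi(\hat x)|}{\sqrt{(2\pi)^n|\boldsymbol F|}}\exp\left(-\tfrac12\,q(\hat x;\tilde x)'\boldsymbol F^{-1}q(\hat x;\tilde x)\right)} \tag{12}$$

on $\mathcal V$, and zero on $\mathcal V^c$, where $q(\hat x;\tilde x)\triangleq\boldsymbol F(\hat x-\tilde x)+\nabla'R(\hat x)$.

*Proof:* Let $\phi$ be a continuous function on $\mathbb R^n$ with compact support $\mathcal K\subset\mathcal V$. By (7),

$$E[\phi(\hat X+\varepsilon U)]=\int_{\mathcal K}\phi(x)\,p_\varepsilon(x)\,dx. \tag{13}$$

Choose $r>0$ with $\mathcal K+r\mathcal B\subset\mathcal V$, and let $M$ bound the operator norm of $\nabla h$ on this compact set. For $x\in\mathcal K$ and $\varepsilon\le r$, the mean value inequality gives $h_\varepsilon(\mathcal B)\subseteq M\mathcal B$, so $p_\varepsilon(x)\le M^n\max f_Z$ by (10). Dominated convergence thus applies to both sides of (13), and Lemma 1 yields

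$$E[\phi(\hat X)]=\int_{\mathcal V}\phi(x)\,p(x)\,dx.$$

A locally finite Borel measure on $\mathcal V$ is determined by the integrals of such functions $\phi$. Hence $\hat X$ has density $p$ on $\mathcal V$. By (6) and A5, $P[\hat X\in\mathcal V^c]=0$. Finally, $q(\hat x;\tilde x)=h(\hat x)-\boldsymbol F\tilde x$, so $p(\hat x)$ is the right side of (12). □

Assumption A5 entered only to rule out mass on $\mathcal V^c$. Under A1–A4 alone, (12) is still the density on $\mathcal V$, and its integral is $1-P[Z\in h(\mathcal V^c)]$. Since $f_Z>0$, this integral equals one exactly when A5 holds.

¹ The normalizing constant is printed in [1] as $\sqrt{2\pi|\boldsymbol F|}$. We have restored the exponent $n$, in agreement with the two-dimensional example in that paper.

### D. Practical Special Cases

For the Huber and generalized Gaussian priors, $\mathcal V^c$ is a union of hyperplanes. The next lemma gives A5 in all such cases. It replaces Lemma 1 of [1] and the null set arguments in both appendices of that paper.

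*Lemma 2:* Under A1–A3, $\operatorname{vol}h(\mathcal H)=0$ for every hyperplane $\mathcal H=\{x:c'x=t\}$, where $c\ne0$.

*Proof:* Suppose that $a,b\in\mathcal H$ and $h(b)=h(a)+sc$ for some $s\in\mathbb R$. By (4), the functions $\Phi_{h(a)}$ and $\Phi_{h(b)}$ differ on $\mathcal H$ by the constant $st$. By (5), their unique minimizers over $\mathcal H$ are $a$ and $b$, respectively. Hence $a=b$. Every line parallel to $c$ therefore meets the Borel set $h(\mathcal H)$ at most once, and Fubini's theorem gives $\operatorname{vol}h(\mathcal H)=0$. □

Thus A5 follows from A1–A3 whenever countably many hyperplanes cover $\mathcal V^c$. The Appendix checks the remaining conditions for the following corollary.

*Corollary 1:* Assume A1, and let

$$R(x)=\sum_{k=1}^K\psi_k(c_k'x) \tag{14}$$

where $c_k\in\mathbb R^n$ and each potential function $\psi_k$ has two properties.

- It is convex and differentiable on $\mathbb R$.
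- It is of class $C^2$ outside a closed set $\mathcal T_k$ that is finite or countable.

Then A2–A5 hold with $\mathcal V=\{x:c_k'x\notin\mathcal T_k\text{ for all }k\text{ with }c_k\ne0\}$, so $\hat X$ has the pdf (12).

For the Huber potential with threshold $\delta$, take $\mathcal T_k=\{-\delta,\delta\}$. For the generalized Gaussian potential with exponent in $(1,2]$, take $\mathcal T_k=\{0\}$. Corollary 1 contains both corollaries of [1], as well as the extension stated there without proof, and it omits their Lipschitz conditions.

## IV. Non-Gaussian Measurements

Keep A1–A5 and the estimator (2), but let $Y$ have an arbitrary conditional pdf. Since $\boldsymbol A'\boldsymbol\Pi^{-1}$ is onto, $Z$ has some pdf $g$. The new distribution of $Z$ has density $g/f_Z$ relative to the Gaussian one. Because $Z=h(\hat X)$, the new distribution of $\hat X$ has density $(g/f_Z)\circ h$ relative to the distribution in Theorem 1. Multiplying by $p$ gives the pdf

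$$|\nabla^2\Phi(\hat x)|\,g(h(\hat x)),\qquad\hat x\in\mathcal V \tag{15}$$

and zero elsewhere. For invertible $\boldsymbol A$, substituting $Y=\boldsymbol\Pi(\boldsymbol A')^{-1}Z$ recovers [1, (24)].

## V. Simple 1-D Examples

Let $m=n=1$ and $\boldsymbol A=\boldsymbol\Pi=1$, so that $Z=Y\sim N(\tilde x,1)$.

First take the nonconvex energy $R(x)=x^4/4-x^2/2$. Then $h(x)=x^3$, and A1–A5 hold with $\mathcal V=\mathbb R$. The estimator $\hat X=Y^{1/3}$ is not differentiable at $Y=0$, so the assumptions do not make $h$ a diffeomorphism. Theorem 1 gives the expected pdf $3\hat x^2f_Z(\hat x^3)$.

The second example shows that "countable" cannot be replaced by "of measure zero" in Corollary 1. It uses the classical Cantor set $\mathcal D\subset[0,1]$ and Cantor function $\kappa$, with $\kappa(s)=1$ for $s>1$. Let

$$R(x)=\psi(x)=\int_0^{|x|}\kappa(s)\,ds.$$

This potential is convex and continuously differentiable, and $\ddot\psi=0$ outside the closed null set $\mathcal D\cup(-\mathcal D)$. On $[0,1]$ we have $h(x)=x+\kappa(x)$, a bijection onto $[0,2]$. It translates each interval of $[0,1]\setminus\mathcal D$, and these intervals have total length one. Hence $\operatorname{vol}h(\mathcal D)=1$. By (6), $P[\hat X\in\mathcal D]>0$, so $\hat X$ has no pdf.

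It was conjectured in [1, Sec. III-D] that (12) holds for all convex, continuously differentiable potentials that are twice differentiable almost everywhere. This example shows that the conjecture fails in that generality.

## VI. Conclusion

Under the assumptions A1–A5 of [1], the pdf (12) follows from one small-ball limit and dominated convergence. For the usual edge-preserving priors, A5 follows from uniqueness of the minimizer and Fubini's theorem, without Lipschitz conditions. As in [1], the system matrix must have full column rank and the energy function must be continuously differentiable, which excludes the Laplacian prior.

## Appendix: Proof of Corollary 1

Terms of (14) with $c_k=0$ are constant, and we discard them. A differentiable convex function on $\mathbb R$ has a continuous derivative, which gives A3. The energy $R$ is convex, and hence bounded below by an affine function. Since $\boldsymbol F$ is positive definite by A1, $\Phi$ is strictly convex and tends to infinity with $\|x\|$. This gives A2. The sets $\mathcal T_k$ are closed, so $\mathcal V$ is open and A4 holds. Finally, $\mathcal V^c$ is the union of the countably many hyperplanes $\{x:c_k'x=t\}$ with $t\in\mathcal T_k$, so Lemma 2 gives A5. □
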